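\documentclass[10pt,a4paper]{article}

\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\leak}{leak}
\newcommand{\one}{\mathbf{1}}
\newcommand{\np}{\textsc{np}}

\begin{document}

\title{\bf\Large Approximation Schemes for Decomposing Trees and\\ Tree-Like Graphs via Complete, Bounded Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the partition of a graph into connected clusters when every pair of nodes has a nonnegative cost for being separated and a nonnegative cost for being joined. This is the minimum disagreement form of the lifted multicut problem, and it is \np-hard already for stars. We assume that the two costs of every pair add up to a number between $1$ and a constant $W$. For trees, we give a polynomial time approximation scheme (PTAS) for every $W$. For graphs of bounded treewidth, we give a PTAS for $W=1$ and a quasi-polynomial scheme for every $W$. For $W>1$, there is no PTAS even for treewidth two, unless the exponential time hypothesis fails. For costs given by a sign on every pair, these results lead to a classification of all minor-closed graph classes. If some star is excluded, the problem is polynomial time solvable. Otherwise, if some planar graph is excluded, it is \np-hard and has a PTAS. In all remaining cases, it can be approximated within $O(n)$ and is \np-hard to approximate within $n^{1-\varepsilon}$.
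\end{abstract}

\section{Introduction}

We ask how well a graph can be decomposed into connected clusters, in polynomial time, when all pairs of nodes contribute to the objective function. The problem is given in Def.~\ref{def:problem}. For trees, it is the \emph{tree partition problem} of \citet{Lange2017}, who contrast the tractable case of a path with the \np-hard case of a star. Their work leaves open what the tree structure is worth algorithmically once exact solutions are out of reach.

Two features of the problem pull in opposite directions. The feasible set invites dynamic programming, because at most one cluster crosses any edge of a tree. The objective function resists it, because every node on one side of that edge interacts with every node on the other. The obvious dynamic program must therefore remember the entire cluster, and the number of possible clusters grows exponentially with the number of leaves. We show that $O(\log n)$ bits per cluster suffice for a $(1+\varepsilon)$-approximation on trees, provided that all pairs have costs of comparable magnitude.

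\begin{defn}
\label{def:problem}
A \emph{decomposition} of a graph $G=(V,E)$ is a partition of $V$ into sets, called \emph{clusters}, that induce connected subgraphs. Given $a,b\colon\binom V2\to\mathbb{Q}_{\ge0}$, the \emph{decomposition problem} asks for a decomposition $\Pi$ that minimizes the \emph{disagreement}
\begin{align}
\dis(\Pi)=\sum_{uv\text{ separated by }\Pi}a_{uv}\;+\sum_{uv\text{ joined by }\Pi}b_{uv}.
\label{eq:dis}
\end{align}
An instance is \emph{$W$-bounded} if $1\le a_{uv}+b_{uv}\le W$ for all pairs $uv$. It is \emph{signed} if every pair is either \emph{attractive}, $(a_{uv},b_{uv})=(1,0)$, or \emph{repulsive}, $(a_{uv},b_{uv})=(0,1)$.
\end{defn}

With $c=b-a$, the disagreement equals the sum of $c_{uv}$ over the joined pairs, which is the objective of \citet{Lange2017}, plus a constant. Conversely, costs with $1\le|c_{uv}|\le W$ define a $W$-bounded instance via their negative and positive parts. All approximation ratios in this paper refer to \eqref{eq:dis}. Signed instances on complete graphs are the correlation clustering instances of \citet{Bansal2004}. More generally, $W=1$ covers the setting in which $a_{uv}=1-b_{uv}$ is the probability that $u$ and $v$ belong together.

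\subsection{Contribution}

In Section~\ref{sec:representations}, we reduce the problem to a question about single clusters: can the cost of a cluster be bounded tightly from above by a function with few states?

In Section~\ref{sec:schemes}, we construct such functions for $W$-bounded instances and obtain our main result, Theorem~\ref{thm:main}. It provides the three deterministic approximation schemes in Table~\ref{tab:results}. There is no restriction on the degrees or on the number or size of the clusters. To our knowledge, these are the first approximation schemes for the tree partition problem and for its extension to bounded treewidth.

In Section~\ref{sec:limits}, we prove the lower bounds in the table. They separate trees from graphs of treewidth two (Theorem~\ref{thm:tw2}). For signed instances, they complete a trichotomy of all minor-closed graph classes (Theorem~\ref{thm:trichotomy}). In particular, unless $\textsc{p}=\np$, signed instances on such a class have a PTAS if and only if the class has bounded treewidth.

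\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Graph & $W=1$ & fixed $W>1$\\
\midrule
tree & PTAS & PTAS\\
treewidth at most $k$, for fixed $k\ge2$ & PTAS & quasi-polynomial scheme, no PTAS under ETH\\
planar & \multicolumn{2}{l}{no $n^{1-\varepsilon}$-approximation unless $\textsc{p}=\np$}\\
\bottomrule
\end{tabular}
\caption{Approximability of $W$-bounded instances. ETH is the exponential time hypothesis.}
\label{tab:results}
\end{table}

\subsection{Notation}

We write $n=|V|$ and assume $n\ge2$. A node set is \emph{connected} if it is nonempty and induces a connected subgraph. We set $a_{uu}=b_{uu}=0$. The symmetric matrix with entries $c_{uv}=b_{uv}-a_{uv}$ is denoted by $C$, and $d_u=\sum_v a_{uv}$. For $S\subseteq V$, we write $\one_S$ for its indicator vector, and $y(S)=\sum_{v\in S}y_v$ for any vector $y$. The size of the set called $S$ is always denoted by $s$. Running times are stated up to a factor polynomial in the encoding length of $a$ and $b$.

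\section{Related Work}

\subsection{Lifted Multicuts}

Costs on non-adjacent pairs were introduced for image and mesh segmentation by \citet{Keuper2015}. The ensuing theory is mostly polyhedral \citep{Hornakova2017,Lange2017,Andres2023,Naumann2024}. For paths, the problem is solved by the dynamic program of \citet{Kernighan1971}, and \citet{Lange2017} describe the associated polytope by a totally dual integral system. \citet{Andres2023} also treat cycles and observe that the general problem is \textsc{apx}-hard. The classical multicut problem in trees, in which only tree edges have a cost for being cut, has a $2$-approximation and contains vertex cover \citep{Garg1997}.

\subsection{Correlation Clustering}

Signed instances on complete graphs have a $4$-approximation and are \textsc{apx}-hard \citep{Charikar2005}. Much better constants are obtained from the set partitioning relaxation, known in this context as the cluster LP \citep{Cao2024,GarciaSoriano2026}. Approximate optimization over a single cluster is a subroutine of the latter work and of the local search of \citet{CohenAddad2024}. For a fixed number of clusters, there is a PTAS \citep{Giotis2006,Karpinski2009}. None of these algorithms keeps clusters connected in a second graph. Signed instances on stars amount to editing a graph into one clique and isolated nodes. \citet{Kovac2014} show that this problem is \np-hard and give a $3.524$-approximation.

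We use two ideas from this literature. A cluster of small cost is close to the neighborhood of one of its nodes \citep{Bansal2004}. A large cost makes an additive error affordable \citep{Giotis2006}. We apply this case distinction to each cluster separately.

\subsection{Dense Quadratic Optimization}

A quadratic form with bounded coefficients in $m$ binary variables can be optimized up to an additive error $\varepsilon m^2$ \citep{Arora1999,Frieze1999}. Our Lemma~\ref{lem:window} is a version of this principle, proved by the row sampling of \citet{Frieze2004}. Clusters can be far smaller than the graph, so the principle helps only after a cluster has been confined to a set of comparable size. The obstacle is that an optimal cluster may contain many nodes that serve only to connect it. Lemmas~\ref{lem:unit} and~\ref{lem:tree} overcome it in two different ways. Lemma~\ref{lem:rounded} uses the sparse approximation of convex combinations due to \citet{Althofer1994}.

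\section{Representations}
\label{sec:representations}

\subsection{Set Partitioning}

As in the set partitioning formulation of \citet{Lange2017}, we charge the objective to clusters. For $S\subseteq V$, let
\begin{align}
f(S)=\sum_{u\in S}\Big(\sum_{v\in S}b_{uv}+\sum_{v\notin S}a_{uv}\Big)=d(S)+\one_S^\top C\,\one_S .
\label{eq:f}
\end{align}

\begin{lem}
\label{lem:sum}
Every partition $\Pi$ of $V$ satisfies $\sum_{S\in\Pi}f(S)=2\dis(\Pi)$.
\end{lem}

\begin{proof}
Each term of \eqref{eq:dis} is counted once at each node of its pair.
\end{proof}

\subsection{Tree Decompositions}

A rooted tree decomposition with bags $B_\tau$ is \emph{nice} if the bags of the root and the leaves are empty and every $\tau$ other than a leaf is of one of three types. It has one child and \emph{introduces} one node into the bag, or it has one child and \emph{forgets} one node, or it \emph{joins} two ordered children whose bags equal $B_\tau$. Every node of $G$ is forgotten exactly once.

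\begin{fact}[\citealp{Arnborg1987,Bodlaender1998}]
\label{fact:td}
For a graph of treewidth at most $k$, where $k\ge1$, a binary tree decomposition of width at most $3k+2$ and depth $O(\log n)$ can be computed in time $n^{O(k)}$.
\end{fact}

Inserting $O(k)$ bags along each edge, above the root and below each leaf makes this decomposition nice. We fix the resulting decomposition and denote its depth by $h=O(k\log n)$.

\subsection{Estimators}

\begin{defn}
An \emph{estimator} consists of a finite set $\Sigma$ of \emph{states}, a binary operation $\oplus$ on $\Sigma$ with a neutral element $0$, a state $\sigma_v$ and a number $\ell_v\in\mathbb{Q}$ for each $v\in V$, and a function $\varphi\colon\Sigma\to\mathbb{Q}$.

The \emph{state of a set $S\subseteq V$ at $\tau$} is defined from the leaves upward. It is $0$ at a leaf. At a join whose children have states $\sigma$ and $\sigma'$, it is $\sigma\oplus\sigma'$. It changes from $\sigma$ to $\sigma\oplus\sigma_v$ when a node $v\in S$ is forgotten, and it is unchanged otherwise. With $\sigma(S)$ denoting the state at the root, the \emph{value} of the estimator is
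\[
F(S)=\ell(S)+\varphi(\sigma(S)).
\]
The estimator is \emph{valid} if $F(S)\ge f(S)$ for all $S\subseteq V$.
\end{defn}

The operation $\oplus$ need not be associative, although it is in most of our constructions. A \emph{counter} is a function $S\mapsto z(S)$ with $z\in\mathbb{Z}^V$. Suppose that $F(S)-\ell(S)$ is a function of $q$ counters whose entries are at most $Z$ in absolute value. Then $F$ is an estimator with $(2nZ+1)^q$ states, where $\oplus$ is addition modulo $2nZ+1$.

\begin{lem}
\label{lem:dp}
Let $\mathcal F$ be a nonempty family of estimators with $N$ states in total. A decomposition $\Pi$ of $G$ that minimizes $\sum_{S\in\Pi}\min_{F\in\mathcal F}F(S)$ can be found in time $(nN)^{O(k)}$.
\end{lem}

The proof is in Appendix~\ref{app:representations}. It remains to find a small family of valid estimators such that every cluster of an optimal decomposition is estimated accurately by one of them.

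\section{Approximation Schemes}
\label{sec:schemes}

In this section, the instance is $W$-bounded, so $|c_{uv}|\le W$. We may assume that $W$ and $1/\varepsilon\ge2$ are integers. We use the constants
\begin{align}
\delta=\frac{\varepsilon}{8W},\qquad
\eta=\varepsilon\delta,\qquad
\gamma=\frac{\eta}{128W^2},\qquad
p=\frac{6W}{\gamma^2},\qquad
\Lambda=\frac{12p}{\gamma\delta}.
\label{eq:constants}
\end{align}
The numbers $1/\delta$, $1/\eta$, $1/\gamma$, $p$ and $\Lambda$ are integers of size $(W/\varepsilon)^{O(1)}$. The lemmas of this section are proved in Appendix~\ref{app:schemes}.

\subsection{Clusters of Small or Large Cost}

We call a nonempty set $S$ \emph{intermediate} if $\delta s^2<f(S)<s^2/\delta$. For all other sets, it suffices to linearize $f$ at one of $n+1$ points.

\begin{lem}
\label{lem:extreme}
One can construct, in polynomial time, $n+1$ valid estimators with $2n+1$ states each, such that every nonempty set $S$ that is not intermediate satisfies $F(S)\le(1+\varepsilon)f(S)$ for one of them.
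\end{lem}

For an intermediate set, we can afford an additive error of $\eta s^2$, as this is at most $\varepsilon f(S)$.

\subsection{Windows}

Given $D\subseteq V$, we approximate the quadratic form in \eqref{eq:f} inside $D$ and charge the largest possible value $W$ to all other pairs. The excess caused by this charge is
\[
\leak_D(S)=\sum_{(u,v)}(W-c_{uv}),
\]
where the sum is over the ordered pairs of distinct nodes of $S$ that are not both in $D$.

\begin{defn}
A set $D\subseteq V$ is a \emph{window} for $S$ if $|D|\le17W\Lambda s$ and $\leak_D(S)\le\eta s^2/2$.
\end{defn}

\begin{lem}
\label{lem:window}
For every $D\subseteq V$, there is a valid estimator $F_D$ such that $F_D(S)\le f(S)+\eta s^2$ whenever $D$ is a window for $S$. Its number of states and the time to construct it are $n^{(W/\varepsilon)^{O(1)}}$.
\end{lem}

To find windows, we first locate the nodes that are strongly attracted to their cluster. The \emph{core} of $S$ is
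\[
H=\Big\{v\in S \;\Big|\; \sum_{u\in S}a_{uv}\ge\gamma s\Big\}.
\]
Let $A(u)=\{v\mid a_{uv}\ge\gamma/2\}$. Let $\mathcal D$ be the family of all sets $A(u_1)\cup\dots\cup A(u_p)$ with $u_1,\dots,u_p\in V$. It has at most $n^p$ members.

\begin{lem}
\label{lem:core}
For every intermediate set $S$ with core $H$, there is a $D_0\in\mathcal D$ with $|D_0|\le\Lambda s$ and $|H\setminus D_0|\le\gamma s$.
\end{lem}

If $W=1$, all pairs without attraction cost the same. The nodes outside the core then only need to be counted.

\begin{lem}
\label{lem:unit}
If $W=1$, every intermediate set has a window in $\mathcal D$.
\end{lem}

\subsection{Windows in Trees}

If $W>1$, it matters which nodes outside the core belong to the cluster. In a tree, almost all of them can be located, because every branch of an optimal cluster contains a fixed proportion of core nodes. For $z\in V$ and $D_0\subseteq V$, let $D(z,D_0)$ be a connected set containing $z$ that maximizes
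\begin{align}
\omega(D)=16W\,|D\cap D_0|-|D|.
\label{eq:omega}
\end{align}
Since $\omega$ is a sum of node weights, such a set is found in one pass from the leaves of the tree to $z$.

\begin{lem}
\label{lem:tree}
Let $G$ be a tree and $S$ an intermediate cluster of an optimal decomposition. Then $D(z,D_0)$ is a window for $S$ for some $z\in V$ and $D_0\in\mathcal D$.
\end{lem}

\subsection{Estimators without Windows}

In the remaining case, we track the whole vector $C\one_S$ approximately. This takes quasi-polynomially many states.

\begin{lem}
\label{lem:rounded}
There is a family of valid estimators such that every $S\subseteq V$ satisfies $F(S)\le f(S)+\eta s^2$ for one of them. The total number of states and the time to construct the family are $n^{(kW/\varepsilon)^{O(1)}\log^3n}$.
\end{lem}

\subsection{Main Result}

\begin{thm}
\label{thm:main}
Let $0<\varepsilon\le1/2$ and $k,W\ge1$. For a $W$-bounded instance on a graph $G$ of treewidth at most $k$, a decomposition whose disagreement is at most $1+\varepsilon$ times the minimum can be computed deterministically in time
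\begin{enumerate}[(a)]
\item $n^{(W/\varepsilon)^{O(1)}}$ if $G$ is a tree,
\item $n^{k\,(1/\varepsilon)^{O(1)}}$ if $W=1$,
\item $n^{(kW/\varepsilon)^{O(1)}\log^3n}$ in general.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\mathcal F$ contain the estimators of Lemma~\ref{lem:extreme}. In case (a), add $F_{D(z,D_0)}$ for all $z\in V$ and $D_0\in\mathcal D$. In case (b), add $F_D$ for all $D\in\mathcal D$. In case (c), add the estimators of Lemma~\ref{lem:rounded}.

Let $\Pi^*$ be an optimal decomposition. By Lemmas~\ref{lem:extreme}--\ref{lem:rounded}, every $S\in\Pi^*$ satisfies $F(S)\le(1+\varepsilon)f(S)$ for some $F\in\mathcal F$. Lemma~\ref{lem:dp} yields a decomposition $\Pi$ within the stated time. By Lemma~\ref{lem:sum} and the validity of all estimators,
\[
2\dis(\Pi)\le\sum_{S\in\Pi}\min_{F\in\mathcal F}F(S)\le\sum_{S\in\Pi^*}\min_{F\in\mathcal F}F(S)\le2(1+\varepsilon)\dis(\Pi^*).\qedhere
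\]
\end{proof}

\begin{rem}
The lower bound on $a_{uv}+b_{uv}$ cannot be dropped, even for stars. Following \citet{Garg1997}, let the leaves be the nodes of a graph $\Gamma$. Make the edges of the star attractive, make the edges of $\Gamma$ repulsive, and give all other pairs zero costs. The minimum disagreement is then the vertex cover number of $\Gamma$, which has no PTAS unless $\textsc{p}=\np$.
\end{rem}

\section{Hardness and Classification}
\label{sec:limits}

We now show that Theorem~\ref{thm:main} cannot be extended in the two natural directions. The reductions and the remaining algorithms are given in Appendix~\ref{app:limits}.

\subsection{Treewidth Two}

A \emph{free game} consists of finite question sets $X$ and $Y$, a finite answer set $R$, and an explicitly listed rational payoff $\pi\colon X\times Y\times R\times R\to[0,1]$. Its \emph{value} is the maximum, over all ways to assign an answer $r_x$ or $r_y$ to each question, of the average of $\pi(x,y,r_x,r_y)$ over $X\times Y$.

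\begin{fact}[\citealp{Aaronson2014}]
\label{fact:free}
Under ETH, there is a constant $\varepsilon_0>0$ such that no deterministic polynomial time algorithm approximates the value of a free game within additive error $\varepsilon_0$.
\end{fact}

In a graph of treewidth two, a cluster can have many choices for each of its connecting nodes. For $W>1$, these choices can encode a free game. Consequently, parts (a) and (b) of Theorem~\ref{thm:main} have no common generalization in polynomial time under ETH.

\begin{thm}
\label{thm:tw2}
Let $W>1$ be fixed. Under ETH, there is no PTAS for $W$-bounded instances on graphs of treewidth at most two.
\end{thm}

\subsection{Minor-Closed Classes}

The first lemma extends the tractability of paths. The second also follows from the result of \citet{Kovac2014}, and we include a short proof for completeness.

\begin{lem}
\label{lem:exact}
For fixed $t$, the decomposition problem with arbitrary costs is polynomial time solvable on graphs without a $K_{1,t}$ minor.
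\end{lem}

\begin{lem}
\label{lem:star}
The decomposition problem is \np-hard for signed instances on stars.
\end{lem}

For planar graphs, the best possible ratio is nearly linear.

\begin{lem}
\label{lem:planar}
For every $\varepsilon>0$, it is \np-hard to approximate signed instances on planar graphs within $n^{1-\varepsilon}$.
\end{lem}

\begin{lem}
\label{lem:linear}
Signed instances on arbitrary graphs have a polynomial time $(5n+4)$-approximation.
\end{lem}

\begin{fact}[\citealp{Robertson1986}]
\label{fact:grid}
A minor-closed class that excludes some planar graph has bounded treewidth.
\end{fact}

\begin{thm}
\label{thm:trichotomy}
Consider the decomposition problem for signed instances on the graphs of a minor-closed class $\mathcal G$.
\begin{enumerate}[(i)]
\item If $\mathcal G$ excludes some star, the problem is polynomial time solvable.
\item If $\mathcal G$ contains all stars and excludes some planar graph, the problem is \np-hard and has a PTAS.
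\item If $\mathcal G$ contains all planar graphs, the problem has an $O(n)$-approximation and is \np-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) is Lemma~\ref{lem:exact}. Part (ii) follows from Lemma~\ref{lem:star}, Fact~\ref{fact:grid} and Theorem~\ref{thm:main}(b). Part (iii) follows from Lemmas~\ref{lem:planar} and~\ref{lem:linear}.
\end{proof}

\section{Conclusion}

For signed instances on minor-closed classes, stars are the only obstruction to exact optimization, and planar graphs are the only obstruction to a PTAS. On trees, the PTAS persists for costs of any bounded ratio, whereas under ETH it is lost at treewidth two. The exponents of our schemes are large, and we have not tried to optimize them. We leave open whether signed instances on trees can be approximated in time $g(\varepsilon)\,n^{O(1)}$, and which minor-closed classes admit a PTAS for $W>1$.

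\appendix

\section{Proof for Section~\ref{sec:representations}}
\label{app:representations}

\paragraph{Proof of Lemma~\ref{lem:dp}.}
Let $V_\tau$ be the union of the bags at or below $\tau$. The nodes forgotten at or below $\tau$ are those of $V_\tau\setminus B_\tau$, and they have no neighbors outside $V_\tau$. The state of a set at $\tau$ depends only on its intersection with $V_\tau\setminus B_\tau$.

A \emph{partial solution} at $\tau$ is a partition of $V_\tau$ with an estimator from $\mathcal F$ assigned to each part. Every part $S$ must be either \emph{closed}, meaning connected and disjoint from $B_\tau$, or \emph{open}, meaning that every component of $G[S]$ meets $B_\tau$. The \emph{cost} of a partial solution is the sum of $F(S)$ over the closed parts and of $\ell(S\setminus B_\tau)$ over the open parts, each taken for the assigned estimator. Its \emph{signature} consists of the partition of $B_\tau$ by open parts, the finer partition of $B_\tau$ by their components, and the estimator and state at $\tau$ of each open part. There are $(nN)^{O(k)}$ signatures.

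At a leaf, the only partial solution is empty. All others arise from partial solutions at the children as follows.

\emph{Introducing $v$.} The node $v$ enters an open part, or it starts a new part with any estimator and state $0$. Components are merged along the edges from $v$ to its part. All neighbors of $v$ in $V_\tau$ lie in $B_\tau$. Hence, deleting $v$ from any partial solution at $\tau$ gives one at the child.

\emph{Forgetting $v$.} The partition is unchanged. For the part that contains $v$, we add $\ell_v$ to the cost and replace the state $\sigma$ by $\sigma\oplus\sigma_v$. If $v$ was the only bag node of this part, the part is connected and becomes closed, and we add $\varphi$ of the new state. This state equals the state at the root, since $0$ is neutral. If $v$ was the only bag node of its component but not of its part, we discard the solution.

\emph{Joining.} We combine two solutions that have the same partition of $B_\tau$ by open parts and the same estimators on corresponding parts. Corresponding parts are united, their states are combined by $\oplus$, and the costs are added. The new partition by components is the finest common coarsening of the two old ones. Since $B_\tau$ separates the two sides, every partial solution at $\tau$ restricts to partial solutions at both children.

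In each case, the feasibility of the step, the new signature and the added cost depend only on the old signatures and the choice made. It therefore suffices to keep one cheapest partial solution per signature. At the root, all parts are closed, so the partial solutions are the decompositions of $G$ with an estimator for each cluster. \qed

\section{Proofs for Section~\ref{sec:schemes}}
\label{app:schemes}

\paragraph{Proof of Lemma~\ref{lem:extreme}.}
For $K\subseteq V$ and $x=\one_S-\one_K$, equation \eqref{eq:f} reads
\[
f(S)=d(S)+2\,\one_K^\top C\,\one_S-\one_K^\top C\,\one_K+x^\top Cx .
\]
Let $F^K(S)$ be this expression with $x^\top Cx$ replaced by $W|S\triangle K|^2$. Since $|S\triangle K|=|K|+|S\setminus K|-|S\cap K|$, this is an estimator with one counter whose entries are $\pm1$. From $|x^\top Cx|\le W|S\triangle K|^2$, we get
\begin{align}
0\le F^K(S)-f(S)\le2W|S\triangle K|^2 .
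\label{eq:linearize}
\end{align}
We use $K=\emptyset$ and the sets $K_u=\{u\}\cup\{v\mid a_{uv}\ge1/2\}$ for $u\in V$.

If $f(S)\ge s^2/\delta$, then the error for $K=\emptyset$ is at most $2Ws^2\le2W\delta f(S)\le\varepsilon f(S)$.

If $f(S)\le\delta s^2$, choose $u\in S$ whose term in the outer sum of \eqref{eq:f} is at most $f(S)/s$. Every $v\in K_u\setminus S$ contributes $a_{uv}\ge1/2$ to this term. Every $v\in S\setminus K_u$ contributes $b_{uv}\ge1-a_{uv}>1/2$. Thus $|S\triangle K_u|\le2f(S)/s$. By \eqref{eq:linearize}, the error is at most $8Wf(S)^2/s^2\le8W\delta f(S)=\varepsilon f(S)$. \qed

\paragraph{Proof of Lemma~\ref{lem:window}.}
Let $m=|D|$, $\beta=\eta/(12(17W\Lambda)^2)$ and $q=(W/\beta)^4$. We first construct a function $\psi$ of $q$ counters such that
\begin{align}
0\le\psi(X)-\one_X^\top C\,\one_X\le6\beta m^2\qquad\text{for all }X\subseteq D.
\label{eq:psi}
\end{align}
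For $m=0$, take $\psi=0$. Otherwise, let $M$ be the symmetric $D\times D$ matrix obtained by rounding the entries of $C$ toward zero to multiples of $\beta$. Let $r_u$, for $u\in D$, be its columns.

For a uniformly random $u\in D$, the matrix $m\,r_ur_u^\top$ has mean $M^2$ and Frobenius norm at most $m^2W^2$. For $q$ independent samples, the matrix
\[
Z=M^2-\frac mq\sum_{i=1}^q r_{u_i}r_{u_i}^\top
\]
therefore satisfies $\mathbb{E}\|Z\|_F^2\le m^4W^4/q=\beta^4m^4$. By trying all $m^q$ tuples, we find one with $\|Z\|_F\le\beta^2m^2$. Let $P$ be the orthogonal projection onto the span of $r_{u_1},\dots,r_{u_q}$.

Let $x=\one_X\in\mathbb{R}^D$ and $y=x-Px$. The vectors $x$, $Px$ and $y$ have Euclidean norm at most $\sqrt m$. As $y$ is orthogonal to all $r_{u_i}$, we have $\|My\|^2=y^\top Zy\le\beta^2m^3$. Hence,
\[
\big|x^\top Mx-(Px)^\top M(Px)\big|=\big|(x+Px)^\top My\big|\le2\beta m^2 .
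\]
The rounding changes the quadratic form by at most $\beta m^2$. So $\psi(X)=(Px)^\top M(Px)+3\beta m^2$ satisfies \eqref{eq:psi}. The vector $Px$ is a rational linear function of the $q$ numbers $r_{u_i}^\top x/\beta$. These are counters with entries of absolute value at most $W/\beta$, which we extend by zero outside $D$.

With the two further counters $s=|S|$ and $t=|S\cap D|$, define
\[
F_D(S)=d(S)+\psi(S\cap D)+W\big(s(s-1)-t(t-1)\big).
\]
This estimator has $(2nW/\beta+1)^{q+2}=n^{(W/\varepsilon)^{O(1)}}$ states, and
\[
F_D(S)-f(S)=\big(\psi(S\cap D)-\one_{S\cap D}^\top C\,\one_{S\cap D}\big)+\leak_D(S).
\]
Both terms are nonnegative, so $F_D$ is valid. If $D$ is a window for $S$, the first term is at most $6\beta(17W\Lambda s)^2=\eta s^2/2$, and the second is at most $\eta s^2/2$. \qed

\paragraph{Proof of Lemma~\ref{lem:core}.}
Choose $u_1,\dots,u_p\in S$ independently and uniformly, and let $D_0=A(u_1)\cup\dots\cup A(u_p)$.

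Let $v\in H$. The nodes $u\in S$ with $v\notin A(u)$ contribute at most $\gamma s/2$ to $\sum_{u\in S}a_{uv}$, and every other node contributes at most $W$. So $v\in A(u)$ for at least $\gamma s/(2W)$ nodes $u\in S$. It follows that
\[
\Pr[v\notin D_0]\le\Big(1-\frac{\gamma}{2W}\Big)^p\le\frac{2W}{\gamma p}=\frac\gamma3,
\qquad\text{and thus}\qquad
\mathbb{E}|H\setminus D_0|\le\frac{\gamma s}3 .
\]
Since $S$ is intermediate, $d(S)\le f(S)+Ws^2\le2s^2/\delta$. With $|A(u)|\le2d_u/\gamma$, this gives
\[
\mathbb{E}|D_0|\le p\cdot\frac2\gamma\cdot\frac{d(S)}s\le\frac{4ps}{\gamma\delta}=\frac{\Lambda s}3 .
\]
By Markov's inequality, each of the two claimed bounds fails with probability at most $1/3$. Hence, some choice satisfies both. \qed

\paragraph{Proof of Lemma~\ref{lem:unit}.}
Take $D_0$ from Lemma~\ref{lem:core}. It meets the size bound for a window. Since $a_{uv}+b_{uv}=1$, we have $1-c_{uv}=2a_{uv}$ for $u\neq v$. A node $v\in S\setminus H$ has $\sum_{u\in S}a_{uv}\le\gamma s$. Each of the at most $\gamma s$ nodes $v\in H\setminus D_0$ has $\sum_{u\in S}a_{uv}\le s$. Therefore,
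\[
\leak_{D_0}(S)\le4\sum_{v\in S\setminus D_0}\;\sum_{u\in S}a_{uv}\le8\gamma s^2\le\eta s^2/2,
\]
as required. \qed

\paragraph{Proof of Lemma~\ref{lem:tree}.}
Let $z$ be a centroid of the subtree $G[S]$, so that every component of $G[S]-z$ has at most $s/2$ nodes. For $u\in S\setminus\{z\}$, let the \emph{branch} $S_u$ consist of the nodes of $S$ whose path to $z$ contains $u$. Then $|S_u|\le s/2$, and both $S_u$ and $S\setminus S_u$ are connected.

Splitting $S$ into these two sets does not decrease the disagreement, by optimality. So the sum of $a-b$ over the pairs between them is nonnegative. As $a+b\ge1$ on every pair, the sum of $a$ over these pairs is at least half their number. Bounding the same sum from above by the definition of the core, we obtain
\[
\frac{s\,|S_u|}4\le\sum_{v\in S_u}\;\sum_{w\in S\setminus S_u}a_{vw}\le Ws\,|S_u\cap H|+\gamma s\,|S_u| .
\]
Since $\gamma\le1/8$, every branch satisfies
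\begin{align}
|S_u\cap H|\ge\frac{|S_u|}{8W}.
\label{eq:branch}
\end{align}

Take $D_0$ from Lemma~\ref{lem:core} and let $D=D(z,D_0)$. From $\omega(D)\ge\omega(\{z\})\ge-1$, we get
\[
|D|\le16W|D_0|+1\le17W\Lambda s .
\]

Let $Y=S\setminus D$. The set $D$ is connected and contains $z$, and $G$ is a tree. So $u\in Y$ implies $S_u\subseteq Y$, and $Y$ is a disjoint union of branches. By \eqref{eq:branch}, $|Y\cap H|\ge|Y|/(8W)$. Moreover, $D\cup Y=D\cup S$ is connected and contains $z$. The maximality of $\omega(D)$ thus gives $\omega(Y)\le0$, that is, $|Y\cap D_0|\le|Y|/(16W)$. Together,
\[
\frac{|Y|}{16W}\le|Y\cap H|-|Y\cap D_0|\le|H\setminus D_0|\le\gamma s .
\]
The sum defining $\leak_D(S)$ has at most $2s|Y|$ terms, each at most $2W$. Hence, $\leak_D(S)\le64W^2\gamma s^2=\eta s^2/2$. \qed

\paragraph{Proof of Lemma~\ref{lem:rounded}.}
Let $\rho=\eta/(2h)$ and $q=2W^2\rho^{-2}\lceil\log_2(4n)\rceil$, so that $q\le(kW/\varepsilon)^{O(1)}\log^3n$. Write $C_u$ for the column of $C$ with index $u$, and let
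\[
\Sigma=\Big\{\Big(t,\ \frac tq\sum_{i=1}^qC_{u_i}\Big)\;\Big|\;t\in\{0,\dots,n\},\ u_1,\dots,u_q\in V\Big\},
\qquad\sigma_v=(1,C_v).
\]
Define $(t_1,y_1)\oplus(t_2,y_2)$ as a state $(t,y)$ with $t=t_1+t_2$ that minimizes $\|y-y_1-y_2\|_\infty$. If $t_1+t_2>n$, define it arbitrarily, as this case never occurs. The state $(0,0)$ is neutral.

We claim that the minimum is at most $\rho t$. This is clear for $t=0$. For $t>0$, the vector $(y_1+y_2)/t$ is a convex combination of columns of $C$. Sample $q$ columns independently according to its coefficients. By Hoeffding's inequality, a fixed coordinate of their average deviates from its mean by more than $\rho$ with probability at most $2\exp(-q\rho^2/(2W^2))\le1/(2n)$. A union bound over the coordinates proves the claim.

Let $(t,y)$ be the state of $S$ at some $\tau$ of height $j$, and let $S'$ consist of the nodes of $S$ forgotten at or below $\tau$. By induction on $j$, we have $t=|S'|$ and $\|y-C\one_{S'}\|_\infty\le j\rho t$. Indeed, the errors inherited from the children add up to at most $(j-1)\rho t$, and one application of $\oplus$ adds at most $\rho t$. At the root, therefore, $\sigma(S)=(s,y)$ with
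\begin{align}
\big|y(S)-\one_S^\top C\,\one_S\big|\le h\rho s^2=\eta s^2/2 .
\label{eq:rounded}
\end{align}

For each $(\hat t,\hat y)\in\Sigma$, define the estimator
\[
F_{\hat y}(S)=d(S)+\hat y(S)+s\,\|y-\hat y\|_\infty+\eta s^2/2,\qquad\text{where }(s,y)=\sigma(S).
\]
It is valid by \eqref{eq:rounded}, because $\hat y(S)+s\|y-\hat y\|_\infty\ge y(S)$. For $\hat y=y$, inequality \eqref{eq:rounded} also gives $F_{\hat y}(S)\le f(S)+\eta s^2$. The family has at most $|\Sigma|^2\le(n+1)^2n^{2q}$ states in total, and $\oplus$ is computed by exhaustive search. \qed

\section{Proofs for Section~\ref{sec:limits}}
\label{app:limits}

\paragraph{Proof of Theorem~\ref{thm:tw2}.}
Decreasing $W$ only shrinks the class of instances, so let $W\in(1,2]$ be rational. Consider a free game of value $\nu$. We may assume that $X$ and $Y$ are disjoint and of equal size $m$. To achieve this, replace each question in $X$ by $|Y|$ copies and each question in $Y$ by $|X|$ copies. Answers to the copies amount to independent random answers to the original questions, so the value is unchanged. Number the questions $1,\dots,2m$.

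The graph has \emph{spine nodes} $z_0,\dots,z_{2m}$. For each question $i$ and answer $r$, it has a node $(i,r)$ adjacent to $z_{i-1}$ and $z_i$. Finally, $10m$ leaves are attached to each of $z_0$ and $z_{2m}$. This graph has treewidth at most two.

Let $Q$ consist of the spine nodes and the leaves, so $|Q|=22m+1$. Pairs within $Q$ are attractive. A pair of nodes $(x,r)$ and $(y,r')$ with $x\in X$ and $y\in Y$ has $a=0$ and
\[
b=1+(W-1)\big(1-\pi(x,y,r,r')\big).
\]
All other pairs are repulsive. This instance is $W$-bounded. We claim that its minimum disagreement is
\begin{align}
2m|Q|+\binom{2m}2+(W-1)\,m^2(1-\nu),
\label{eq:game}
\end{align}
which is at most $48m^2$.

To attain \eqref{eq:game}, form one cluster from $Q$ and the nodes $(i,r_i)$ of an optimal assignment of answers, and leave all other nodes as singletons.

Conversely, consider any decomposition. If it separates $z_0$ from $z_{2m}$, it separates their leaves and costs at least $100m^2$. Otherwise, one cluster contains all spine nodes and some node $(i,r_i)$ for every $i$. The pairs among these $2m$ answer nodes cost at least the last two terms of \eqref{eq:game}. Each node of $Q$ in the cluster pays $2m$ for its pairs with the answer nodes. Each leaf outside the cluster pays $2m+1$ for its pairs with the spine. All these pairs are distinct, which proves the claim.

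A $(1+\varepsilon)$-approximation thus determines $\nu$ up to an additive error of $48\varepsilon/(W-1)$. For a sufficiently small constant $\varepsilon$, Fact~\ref{fact:free} rules out a polynomial running time. \qed

\paragraph{Proof of Lemma~\ref{lem:exact}.}
A connected set $S$ has fewer than $t$ neighbors outside $S$, since contracting $S$ would otherwise give a $K_{1,t}$ minor. After these neighbors are deleted, $S$ is a component. Hence, there are $O(n^t)$ connected sets, and they can be listed in polynomial time.

For a connected set $U$, let $\opt(U)$ be the minimum of $\sum_{S\in\Pi}f(S)$ over the decompositions $\Pi$ of $G[U]$. Then
\[
\opt(U)=\min_{\text{connected }S\subseteq U}\Big(f(S)+\sum_{U'}\opt(U')\Big),
\]
where $U'$ ranges over the components of $G[U\setminus S]$. We evaluate this recursion by increasing $|U|$ and combine the solutions for the components of $G$. The result is optimal by Lemma~\ref{lem:sum}. \qed

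\paragraph{Proof of Lemma~\ref{lem:star}.}
We simulate zero costs by pseudorandom signs, a device used by \citet{Ailon2007}. Let $\Gamma$ be a graph on the nodes $1,\dots,m$ with independence number $\alpha$. Let $L$ be the least power of two with $L>64m^4$.

The leaves of the star form $m$ blocks of size $L$. We specify the signs by $c\in\{-1,1\}$. Set $c=-1$ inside each block. Set $c=1$ between blocks that are adjacent in $\Gamma$ and on all pairs that contain the center. Between non-adjacent blocks, let $c$ be an $L\times L$ Hadamard matrix. Its spectral norm is $\sqrt L$, so the entries of any submatrix sum to at most $L^{3/2}$ in absolute value.

In a decomposition of a star, only the cluster of the center can have more than one node. Suppose it contains $\xi_iL$ nodes of block $i$. The sum of $c$ over the joined pairs then differs from $L^2g(\xi)$, where
\[
g(\xi)=-\frac12\sum_i\xi_i^2+\sum_{ij\in E(\Gamma)}\xi_i\xi_j,
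\]
by at most $\frac32mL+\binom m2L^{3/2}\le2m^2L^{3/2}<L^2/4$.

The function $g$ is concave in each coordinate, so its minimum on $[0,1]^m$ is attained at the indicator vector of a set $I$. If $I$ spans $e$ edges of $\Gamma$, then $|I|-e\le\alpha$ and $g=e-|I|/2\ge-\alpha/2$. Equality holds for a maximum independent set. So the minimum sum of $c$ over joined pairs differs from $-\alpha L^2/2$ by less than $L^2/4$, and the minimum disagreement determines $\alpha$. \qed

\paragraph{Proof of Lemma~\ref{lem:planar}.}
Given a planar graph on $m$ nodes and pairs $(u_i,v_i)$ of distinct terminals, it is \np-complete to decide whether the pairs can be linked by node-disjoint paths \citep{Lynch1975}. We may assume $m>24$. Attach $L=m^{\lceil3/\varepsilon\rceil}$ new leaves to each terminal. The resulting graph is planar and has $n$ nodes, where $L\le n\le2mL$. Let $Q_i$ consist of $u_i$, $v_i$ and their new leaves. Pairs within a set $Q_i$ are attractive, and all other pairs are repulsive.

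Suppose the paths exist. Unite each $Q_i$ with its path, and leave all other nodes as singletons. Every disagreeing pair contains an inner node of a path and lies in one cluster. So the disagreement is at most $m(2L+m)\le3mL$.

Suppose the paths do not exist, and consider any decomposition. Since clusters are connected and disjoint, either some $u_i$ is separated from $v_i$, or two terminals $u_i$ and $u_j$ with $i\ne j$ share a cluster. In the first case, the leaves of $u_i$ are separated from those of $v_i$, at cost $L^2$. In the second case, if the cluster contains at least half of the leaves of both $u_i$ and $u_j$, it joins at least $L^2/4$ repulsive pairs. Otherwise, at least $L/2$ leaves of $u_i$, say, are singletons, and they are separated from the $L$ leaves of $v_i$. The disagreement is therefore at least $L^2/4$.

The ratio of the two bounds is $L/(12m)\ge n/(24m^2)$. This exceeds $n^{1-\varepsilon}$, because $n^\varepsilon\ge m^3>24m^2$. \qed

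\paragraph{Proof of Lemma~\ref{lem:linear}.}
Let $\Pi^*$ be an optimal decomposition. The algorithm of \citet{Charikar2005} finds a partition $\Pi$ of $V$ whose disagreement is at most four times the minimum over all partitions. In particular, $\dis(\Pi)\le4\dis(\Pi^*)$. We output $\Pi$ after splitting every disconnected part into singletons.

Call a pair \emph{contested} if exactly one of $\Pi$ and $\Pi^*$ joins it. Each contested pair is a disagreement of one of the two, so there are at most $5\dis(\Pi^*)$ of them. A disconnected part $S\in\Pi$ is either split by $\Pi^*$ or properly contained in a cluster of $\Pi^*$. In both cases, at least $s-1$ contested pairs meet $S$. A pair meets at most two parts, so the sum of $s-1$ over the disconnected parts is at most $10\dis(\Pi^*)$. Splitting these parts adds at most $\sum_S s(s-1)/2\le5n\dis(\Pi^*)$ to the disagreement. \qed

\end{document}
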